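# The random rounding method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z \stackrel{\mathcal L}{=} VY+(1-V)Z$, where $V\in[0,1]$ and $Y$ are independent and can be sampled. Suppose that $Y$ is not constant and lies in a known interval $[0,c]$, and that $V$ has a computable density which dominates a known positive nonincreasing function. Devroye and James showed by their Double CFTP method that $Z$ can then be generated exactly, with no further knowledge of the law of $Y$. We give a short proof that uses no Markov chain. One term of the series for $Z$ is set aside, and its weight positions a grid to which the rest of the series is rounded. The result has exactly the law of $Z$, and finitely many terms determine it. The expected time is at most a universal constant times that of Double CFTP, and only a few numbers are stored.

**Keywords and phrases.** Random variate generation. Perpetuities. Dirichlet means. Series method. Dithering. Expected time analysis.

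## Introduction

This note is about exact simulation from the distributional identity

$$Z \stackrel{\mathcal L}{=} VY+(1-V)Z, \tag{1}$$

in which $V,Y,Z$ on the right are independent, $V\in[0,1]$ has a density, and $0\le Y\le c$. With independent copies $(V_t,Y_t)$ of $(V,Y)$, the series

$$Z=\sum_{t\ge1}W_tY_t,\qquad W_t=V_t\prod_{s<t}(1-V_s), \tag{2}$$

takes values in $[0,c]$ and solves (1). Every solution has this law, because iterating (1) $n$ times leaves a remainder with coefficient $\prod_{t\le n}(1-V_t)$, whose mean $(1-\mathbb E\{V\})^n$ tends to zero.

Partial sums of (2) trap $Z$ in shrinking intervals. Guglielmi, Holmes and Walker [2002] follow such intervals down to machine precision, which gives an approximation. Devroye and James [2011] gave an exact method that treats $Y$ as a black box. They use two copies of $Y$ per step to find a component common to all transition densities of the chain driven by (1). They then apply coupling from the past [Propp and Wilson, 1996; Murdoch and Green, 1998], with a stack and with separate generators for the common component and the remainder. For exact samplers of other perpetuities, see Fill and Huber [2010] and Blanchet and Sigman [2011].

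We show that the shrinking intervals are enough. Multiplying a number by a log-uniform factor has the same effect, in law, as rounding it to a random geometric grid. The series (2) contains such a factor, and a number can be rounded without being known exactly.

The ingredients are old. Rounding to a random grid is subtractive dithering [Roberts, 1962; Schuchman, 1964]. Wilson [2000b] used it in perfect simulation as a multishift coupler; see also Corcoran and Schneider [2003]. Refining bounds until a decision is forced is the series method [Devroye, 1986]. The second copy of $Y$ in Lemma 2 is borrowed from Devroye and James, although the rounding algorithm never generates it. We have not seen these ideas combined to sample (1).

Throughout, $U$ is uniform on $[0,1]$, $Y'$ is an independent copy of $Y$, and $\Delta=|Y-Y'|$. As in Devroye [1986], real arithmetic, logarithms, exponentials and truncation are exact and take unit time. So does each call to a black box.

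## The rounding algorithm

We work under the more general of the two sets of conditions of Devroye and James.

(i) Independent copies of $V$ and $Y$ can be generated.

(ii) The density $h$ of $V$ can be evaluated.

(iii) $h\ge g$ on $(0,1)$, where $g$ is known, nonincreasing and strictly positive.

(iv) $0\le Y\le c$ for a known $c$, and $Y$ is not almost surely constant.

Their main result is that $Z$ can then be generated exactly in expected time $O(1/p)$, where

$$p=\mathbb E\left\{\frac{c+\Delta}{2c}\int_{c/(c+\Delta)}^1 g(v)\,dv\right\}>0. \tag{3}$$

Their first set of conditions is the case of a constant $g\equiv\beta$, for which $p=\beta\,\mathbb E\{\Delta\}/(2c)$.

**Theorem.** *Under* (i)–(iv), *the algorithm below halts with probability one and returns a random variate with exactly the law of $Z$. It stores a fixed number of reals, each iteration takes constant time, and the expected number of iterations is less than $7/p$.*

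For $s>0$, let $\rho_s$ denote rounding towards zero to the grid $\{\pm s2^k:k\in\mathbb Z\}$. That is, $\rho_s(0)=0$ and

$$\rho_s(x)=\operatorname{sign}(x)\,s\,2^{\lfloor\log_2(|x|/s)\rfloor},\qquad x\ne0.$$

This is a nondecreasing function of $x$.

**Lemma 1.** *If $S=2^{-U}$, then $\rho_S(x)\stackrel{\mathcal L}{=}Sx$ for every real $x$.*

*Proof.* The case $x=0$ is clear. Otherwise, put $L=\log_2|x|$. Then $\rho_S(x)=x\,2^{\lfloor L+U\rfloor-(L+U)}$, and the fractional part of $L+U$ is uniform on $[0,1]$. ∎

Put $\beta=g(1/2)$, so that $h\ge\beta$ on $(0,1/2]$. The algorithm uses nothing else about $g$.

```
Set A ← 0, B ← 1
[First loop: sum the series up to the first marked term.]
Loop   Generate V, Y and U
       If V ≤ 1/2 and 2U(1−V)h(V) ≤ β, leave the loop  [the term is marked]
       A ← A + BVY,  B ← B(1−V)
[Set the marked term aside.]
Set M ← A + BY,  S ← 1−V
[Second loop: keep summing until the rounding is decided.]
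While ρ_S(A − M) ≠ ρ_S(A + Bc − M):
       Generate V and Y
       A ← A + BVY,  B ← B(1−V)
Return M + ρ_S(A − M)
```

We check exactness here and halting in the next section. Think of the algorithm as reading the pairs $(V_t,Y_t)$ of (2) in order.

Given $V=v\le1/2$, a term is marked with probability $\beta/(2(1-v)h(v))$, which is at most one. Marked values of $V$ thus have subdensity $\beta/(2(1-v))$ on $(0,1/2]$, of total mass $(\beta\ln2)/2$. Hence the index $T$ of the first marked term is geometric with mean $2/(\beta\ln2)$. Given $T$, the variable $S=1-V_T$ has density $1/(s\ln 2)$ on $[1/2,1]$, which is the density of $2^{-U}$. It is therefore independent of $T$, of the other $V_t$'s and of all the $Y_t$'s.

Let $Z^*$ be the series (2) formed after deleting the pair $(V_T,Y_T)$, and let $Z'$ be the series formed from the pairs after it. With the values of $A$ and $B$ at the end of the first loop,

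$$Z^*=A+BZ',\qquad Z=A+B\big((1-S)Y_T+SZ'\big)=M+S(Z^*-M).$$

Since $S$ is independent of $(M,Z^*)$, Lemma 1 gives

$$Z\stackrel{\mathcal L}{=}M+\rho_S(Z^*-M). \tag{4}$$

Throughout the second loop, $Z^*$ lies in $[A,A+Bc]$. As $\rho_S$ is monotone, the value returned on halting is the right-hand side of (4).

## The expected time

An iteration of the second loop replaces $I=[A,A+Bc]$ by the subinterval

$$J=[A+BVY,\ A+BVY+B(1-V)c].$$

Write $|J|$ for its length, and put $q=\mathbb P\{V\Delta>(1-V)c\}$.

**Lemma 2.** *Fix $I$ and a real $x$. Then $x\notin J$ with probability at least $q/2$. If $x\notin I$, then $\operatorname{dist}(x,J)>|J|$ with probability at least $q/2$.*

*Proof.* Define $J'$ like $J$, with the same $V$ but with $Y'$ in place of $Y$. The two intervals have the same length and the same law, and they are disjoint with probability $q$. When they are disjoint, one of them misses $x$. If also $x\notin I$, the nearer one lies between $x$ and the farther one, so the distance from $x$ to the farther one exceeds its length. The union bound gives both claims. ∎

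Condition on the outcome of the first loop, let the second loop run forever, and wait for three events in turn.

1. Wait until $M\notin I$.
2. Wait until $d=\operatorname{dist}(M,I)$ exceeds $|I|$. Now $I$ lies on one side of $M$, at distances in $[d,2d)$, so it contains at most one of the points $M\pm S2^k$.
3. If it contains such a point, wait until that point leaves $I$.

By Lemma 2, each wait has mean at most $2/q$. Afterwards $I$ contains neither $M$ nor any point $M\pm S2^k$. Thus $\rho_S(\,\cdot-M)$ is constant on $I$, and the algorithm has halted. The expected number of iterations in both loops together is therefore at most

$$\frac{2}{\beta\ln2}+\frac6q. \tag{5}$$

It remains to compare (5) with (3). Since $\Delta\le c$,

$$q=\mathbb P\left\{V>\frac c{c+\Delta}\right\}\ge\mathbb E\left\{\int_{c/(c+\Delta)}^1g(v)\,dv\right\}\ge p.$$

The range of integration lies in $[1/2,1]$, where $g\le\beta$, so $p\le\beta\,\mathbb E\{\Delta\}/(2c)$. If $F$ is the distribution function of $Y$, then $\mathbb E\{\Delta\}=2\int_0^cF(1-F)\le c/2$. Hence $p\le\beta/4$, and the first term of (5) is less than $1/p$. This proves the theorem. ∎

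The remaining sections are complements, and the proof above does not depend on them.

## Rounding when the mixing density vanishes near one

Replace (iii) by the weaker condition that $h\ge\beta$ on $(0,1/2]$ for a known $\beta>0$. Then $q$ may be zero, but the algorithm remains exact and has finite expected time.

To see this, group the iterations of the second loop in blocks of $k$, and put $\Pi=\prod_{t\le k}(1-V_t)$. The proof of Lemma 2 applies to a block, with $q$ replaced by

$$q_k=\mathbb P\left\{\Big|\sum_{t\le k}W_t(Y_t-Y_t')\Big|>c\,\Pi\right\}.$$

So the second loop takes at most $6k/q_k$ iterations on average. Choose $\delta>0$ with $\mathbb P\{Y-Y'>\delta\}>0$, and $k$ with $(3/4)^k<\delta/(c+\delta)$. With positive probability, $V_t>1/4$ and $Y_t-Y'_t>\delta$ for all $t\le k$. The sum then exceeds $\delta(1-\Pi)>c\,\Pi$, and so $q_k>0$.

## Dirichlet means

These are the solutions of (1) with $h(v)=\theta(1-v)^{\theta-1}$. For any $\theta>0$ and any $Y$ that can be sampled and satisfies (iv), the algorithm applies with $\beta=\theta\min(1,2^{1-\theta})$.

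In the benchmark of Devroye and James, $Y$ is uniform on $[0,1]$. For $\theta\le1$,

$$q=\mathbb E\left\{\left(\frac{\Delta}{1+\Delta}\right)^\theta\right\}\ge\frac{\mathbb E\{\Delta\}}2=\frac16.$$

By (5), rounding then needs fewer than $3/\theta+36$ iterations on average. Double CFTP needs $12/\theta+1$.

## The constant factor

Counting both of its phases, Double CFTP takes $1+2/p$ iterations on average, so our general bound $7/p$ has a larger constant. Under (i)–(iv), the count $2/p$ can also be reached without a stack. We keep the second copy of $Y$ and the lower bound of Devroye and James, mark regenerations after the fact [Mykland, Tierney and Yu, 1995], and run forward in time [Wilson, 2000a; Hobert and Robert, 2004].

From a state $z\in[0,c]$, generate $V,Y,Y',U$ and move to $X=z+V(Y-z)$. Let $a\le b$ be the ordered values of $Y,Y'$, and put

$$m(x)=\frac1c\,g\left(\max\left(\frac xb,\frac{c-x}{c-a}\right)\right)\quad\text{for }a<x<b,$$

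with $m=0$ elsewhere. Mark the move if $Uh(V)<|Y-z|\,m(X)$. Start anywhere in $[0,c]$, and return the state from which the second marked move departs.

If $a<X<b$, then $V=(X-z)/(Y-z)$ is at most $X/b$ when $Y=b$, and at most $(c-X)/(c-a)$ when $Y=a$. Thus $|Y-z|\,m(X)\le g(V)\le h(V)$. Given $Y$ and $Y'$, marked values of $X$ therefore have subdensity $m(x)$ on the segment from $z$ to $Y$.

Each $x\ne z$ in $(a,b)$ lies on exactly one of the two segments from $z$ to $Y$ and from $z$ to $Y'$. By symmetry, marked moves follow the measure $\nu(dx)=\frac12\mathbb E\{m(x)\}\,dx$, whatever $z$ is. Splitting the integral at $x=bc/(c+\Delta)$ gives $\int m=\frac{c+\Delta}{c}\int_{c/(c+\Delta)}^1g$, so $\nu$ has mass $p$.

Let $R$ be the kernel of the unmarked moves, which has mass $1-p$. By (1), the law $\pi$ of $Z$ satisfies $\pi=\nu+\pi R$. Iterating,

$$\pi=\sum_{n\ge0}\nu R^n=\sum_{n\ge0}\frac\nu p\,R^n\,p.$$

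The last sum is the law of the output: the first marked move lands according to $\nu/p$, then $n$ unmarked moves follow, and the next move is marked with probability $p$. The expected number of moves is $2/p$.

Continuing the run gives further independent variates at $1/p$ moves each. These use $2/p$ copies of $Y$ each on average, as Double CFTP does, while the first variate uses twice as many. Double CFTP itself samples the same mixture, since it starts from $\nu/p$ and makes a geometric number of moves with kernel $R/(1-p)$.

## Conclusions

Under (i)–(iv), exact simulation of (1) rests on two facts. A log-uniform factor can be traded for a rounding, and of two disjoint intervals, one misses any given point. As with Double CFTP, the expected time is not uniformly bounded over the laws of $V$ and $Y$. The boundedness of $Y$ supplies the enclosing intervals, and we do not treat unbounded $Y$.
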